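# Approximation Algorithms for Eulerian Projection Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the algorithmic theory of unique games survives when the maps in the constraints $v=f(u)$ need not be permutations, provided that every variable occurs equally often on the two sides.

We give a randomized polynomial time algorithm that satisfies a constant fraction of the constraints in such a game of value $1-O(\log\log k/\log^2k)$, where $k$ is the alphabet size. For unique games the corresponding threshold is $1/\log k$. Under the unique games conjecture, a proof of which appeared in a 2026 preprint, we prove a matching NP-hardness result. For all large $k$, it matches the whole trade-off of our algorithm up to a constant factor in the exponent.

We also extend to these games Trevisan's guarantee of $n^{-O(\gamma)}$ for $n$ variables and value $1-\gamma$, with $\gamma\le1/24$. Over unrestricted alphabets, this guarantee is optimal for them under the randomized exponential time hypothesis.

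## 1. Introduction

A *projection game* consists of a set $V$ of $n$ variables, an alphabet $S$ of size $k\ge2$, and a multiset $E$ of constraints

$$v=f(u),$$

where $u\ne v$ and $f:S\to S$ is an arbitrary function. Its *value* is the largest fraction of constraints that one assignment satisfies. We view each constraint as an edge directed from its *tail* $u$ to its *head* $v$. The game is *Eulerian* if every variable has equal in-degree and out-degree.

Here is an Eulerian game over the integers modulo 4:

$$v_2=2v_1,\qquad v_3=v_2+1,\qquad v_1=v_3^2+1,\qquad v_2=v_1^2,\qquad v_1=v_2 .$$

The first three constraints force $(v_1,v_2,v_3)=(2,0,1)$. This satisfies the fourth and violates the fifth, so the value is $4/5$.

In a *unique game* every $f$ is a permutation. Adding the inverse of each constraint makes a unique game Eulerian and does not change its value.

Satisfiable Eulerian games are easy for the same reason as satisfiable unique games. Every connected component is strongly connected, so one can try each value of one variable and propagate it along the edges. Without the Eulerian condition, it is NP-hard to tell value 1 from an arbitrarily small constant [Raz98].

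For unique games of value $1-\gamma$, three kinds of guarantee are classical.

- In terms of $n$, Trevisan [Tre05] satisfies a constant fraction of the constraints when $\gamma=O(1/\log n)$, and an $n^{-O(\gamma)}$ fraction for larger $\gamma$. Gupta and Talwar [GT06] satisfy a $1-O(\gamma\log n)$ fraction.
- In terms of $k$, Charikar, Makarychev and Makarychev [CMM06] satisfy a $2^{-O(\sqrt{\gamma\log k}+\gamma\log k)}$ fraction. This is optimal [KKMO07, MOO10] under Khot's unique games conjecture [Kho02], a proof of which appears in the preprint [Ope26].
- For small $\gamma$, Arora, Barak and Steurer [ABS15] satisfy most constraints in time $\exp(kn^{\gamma^{\Omega(1)}})$.

Which of these guarantees need invertible constraints, and which only need propagation to work? We have not found this question in the literature. For Eulerian games, the three guarantees have three different answers.

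### 1.1. Our Results

Logarithms are in base 2, $h$ is the binary entropy function, and $c,C$ are positive absolute constants. For $0<\gamma\le1/2$, define $\eta\in(0,1/2]$ and $\Psi$ by

$$h(\eta)=\min\{1,\ h(\gamma)+\gamma\log k\},\qquad \Psi=\sqrt{\eta\log k}+\eta\log k .$$

Our main result is that Eulerian games with error $\gamma$ are as approximable as unique games with error $\Theta(\eta)$.

**Theorem 1** *There is a randomized polynomial time algorithm that, given an Eulerian projection game of value at least $1-\gamma$, satisfies in expectation at least a $2^{-C\Psi}$ fraction of the constraints.*

**Theorem 2** *Assume the unique games conjecture. There is a $k_0$ such that, for every fixed $k\ge k_0$ and $\gamma\in(0,1/2]$, it is NP-hard to distinguish value at least $1-\gamma$ from value at most $2^{-c\Psi}$ in Eulerian projection games with alphabet size at most $k$. This holds even if every map is at most 3-to-1.*

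For $1/k\le\gamma\le1/(4\log k)$ we have

$$\eta=\Theta\left(\frac{\gamma\log k}{\log(1/(\gamma\log k))}\right).$$

Thus $\Psi$ is constant, and the transition from easy to hard takes place, at

$$\gamma=\Theta\left(\frac{\log\log k}{\log^2k}\right).$$

The guarantees in terms of $n$ survive with no loss.

**Theorem 3** *There is a randomized algorithm, running in time polynomial in $|E|$ and $k$, that, given an Eulerian projection game of value at least $1-\gamma$ with $\gamma\le1/24$, satisfies in expectation at least an $n^{-C\gamma}\ge1-C\gamma\ln n$ fraction of the constraints.*

They are optimal for this class, and the subexponential algorithm has no counterpart. The *randomized exponential time hypothesis* says that 3SAT has no randomized algorithm running in time $2^{o(N)}$ on $N$ variables.

**Theorem 4** *Assume the randomized exponential time hypothesis. Then the following hold for Eulerian projection games.*

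1. *Let $\gamma=\gamma(n)$ be polynomial time computable, with $1/(c\log n)\le\gamma\le1/2$. Over unrestricted alphabets, no randomized algorithm running in time polynomial in $n$, $|E|$ and $k$ distinguishes value at least $1-\gamma$ from value at most $n^{-c\gamma}$.*
2. *For all constants $\gamma,\delta\in(0,1/2)$ there is a constant $k$ for which distinguishing value at least $1-\gamma$ from value at most $\delta$ requires time $2^{n^{1-o(1)}}$.*

Finally, Trevisan's algorithm for satisfiable $d$-to-$d'$ games has a guarantee that depends on $\max\{d,d'\}$. On an Eulerian graph, a bound in one direction is enough.

**Theorem 5** *Consider a satisfiable system of binary constraints on the edges of an Eulerian directed graph. Suppose that in each constraint every value of the tail is compatible with at most $d$ values of the head, where $2\le d\le n$. Then a randomized polynomial time algorithm satisfies in expectation a $2^{-O(\sqrt{\log n\log d})}$ fraction of the constraints.*

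### 1.2. Overview of the Algorithms and Reductions

The algorithms use the Eulerian condition only through the identity

$$\sum_{(u,v)\in E}\big(\Phi(u)-\Phi(v)\big)=0\qquad\text{for every }\Phi:V\to\mathbb R. \tag{1}$$

**SDP-Based Algorithm** A semidefinite program (SDP) gives each variable a distribution of values, and we let $\Phi$ be its entropy. By Fano's inequality, the head of a typical edge has little entropy given the tail. By (1), the tail has equally little entropy given the head, so the constraints are nearly invertible on the values that the SDP uses. We round by correlated sampling of shifted Gaussians, an idea used for unique games by Barak et al. [BHH+08].

**Hardness for a Fixed Alphabet** In the long code reduction of Khot et al. [KKMO07], the intended value is corrupted with some probability $p$, and this costs $p$ in completeness. We write the next $L$ corruptions in advance on a tape that is part of the value. A constraint reads one symbol, applies the corruption it names, and erases it. The constraint is then satisfied but is no longer invertible. Refilling the tape costs $1/L$ in completeness, and storing it takes $O(Lh(p))$ bits. With $L\approx1/\gamma$ we can afford $p\approx\eta$.

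The closest earlier construction that we know is that of Braverman, Khot and Minzer [BKM21], who use long codes to turn unique games into rich 2-to-1 games.

**Arbitrary Alphabets** Like Trevisan, we let each variable choose a nearby root and follow its value. The roots carry exponential weights, as in the decomposition of Eulerian graphs by Ene et al. [EMPS16]. For hardness, we close a layered projection game into a cycle. Layered games come from Dinur et al. [DGKR05], and values that describe whole balls come from Dinur [Din07].

### 1.3. Nearly Eulerian Games

Suppose that the positive parts of the differences between in-degree and out-degree sum to $\iota|E|$. Adding $\iota|E|$ constraints with arbitrary maps then makes the game Eulerian. So our bounds on the fraction of violated constraints hold for every projection game, up to a factor 2, with $\gamma+\iota$ in place of $\gamma$.

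### 1.4. Implications of Our Results

By Theorem 4, under its hypothesis, an algorithm that improves Trevisan's trade-off for unique games over arbitrary alphabets must use more than propagation in an Eulerian graph.

Under the unique games conjecture, Theorem 2 separates the two classes for a fixed alphabet. At $\gamma=(\log k)^{-3/2}$, one can satisfy almost all constraints of a unique game, but it is NP-hard to satisfy even a vanishing fraction in an Eulerian game.

None of our hardness results applies to unique games themselves. Part 1 of Theorem 4 uses alphabets of superpolynomial size, and we do not know whether Theorem 3 is optimal when $k=n^{O(1)}$.

## 2. Correlated Sampling in Eulerian Graphs

All our rounding procedures have the following form. There is a measure space $\mathcal X$. Each variable $v$ has a *weight* $\nu_v:\mathcal X\to[0,\infty)$, of finite total mass $Z_v>0$, and a *proposal* $a_v:\mathcal X\to S$. The *overlap* of a constraint $e=(u,v)$ is

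$$Q_e=\int\min\{\nu_u,\nu_v\}\cdot\mathbf 1[a_v=f_e(a_u)].$$

The next lemma is the rounding method of Kleinberg and Tardos [KT02].

**Lemma 6** *There is a random assignment in which each $v$ receives $a_v(x_v)$, where $x_v$ has density $\nu_v/Z_v$, and each constraint $e=(u,v)$ is satisfied with probability at least*

$$\frac{Q_e}{Z_u+Z_v-Q_e}\ \ge\ \frac{Q_e^2}{Z_uZ_v}.$$

PROOF: Let $\bar\nu$ be an integrable function that dominates all the weights. Draw independent uniform points $(x,y)$ from the region $0\le y\le\bar\nu(x)$. Let $x_v$ come from the first point with $y\le\nu_v(x)$.

The first point under $\max\{\nu_u,\nu_v\}$ is uniform in a region of measure at most $Z_u+Z_v-Q_e$. On a part of this region of measure $Q_e$, it is chosen by both variables and satisfies $e$. The second inequality follows from $(Z_u-Q_e)(Z_v-Q_e)\ge0$. □

Each variable waits for $\int\bar\nu/Z_v$ draws in expectation, which is polynomial in all our applications. As usual, we suppress the numerical errors from solving SDPs and sampling real numbers.

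In an Eulerian graph, it is enough to compare the overlap with the mass of the tail.

**Lemma 7** *Suppose that the graph is Eulerian and $1\le Z_v\le n$ for all $v$. Let $\delta_e\ge0$ be numbers with average $\delta$. Suppose that $Q_e\ge e^{-\delta_e}Z_u$ for all edges $e=(u,v)$ except an $\varepsilon\le1/2$ fraction. Then the assignment of Lemma 6 has expected value at least $(1-\varepsilon)e^{-4\delta}n^{-2\varepsilon}$.*

PROOF: For a non-exceptional edge, the natural logarithm of the success probability is at least $-2\delta_e+\ln(Z_u/Z_v)$. By (1), the terms $\ln(Z_u/Z_v)$ sum to zero over all edges. They therefore sum to at least $-\varepsilon|E|\ln n$ over the non-exceptional edges. There are at least $|E|/2$ of these, so their average logarithm is at least $-4\delta-2\varepsilon\ln n$. Now apply Jensen's inequality. □

## 3. The SDP-Based Algorithm

We use two elementary estimates here and in Section 4. The first is

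$$h(y)\ \ge\ \tfrac14\sqrt{y/x}\cdot h(x)\qquad(0<x\le y\le1/2). \tag{2}$$

It follows from $x\log(1/x)\le h(x)\le2x\log(1/x)$ on $(0,1/2]$, together with

$$\frac{\log(1/x)}{\log(1/y)}\le1+\log(y/x)\le2\sqrt{y/x}.$$

For the second, let $\psi(x)$ be the probability that a standard Gaussian has absolute value at least $x\ge0$. The function $\psi$ is convex and decreasing, $1-x\le\psi(x)\le e^{-x^2/2}$, and $\psi(x)=2^{-\Theta(x+x^2)}$.

### 3.1. The Relaxation

The SDP has a unit vector $\mathbf z$ and a vector $\mathbf u_a$ for each variable $u$ and value $a$.

$$\begin{array}{ll}
\max\ \frac1{|E|}\sum_{e=(u,v)}\sum_{a}\mathbf u_a\cdot\mathbf v_{f_e(a)}\\
\text{Subject to}\\
\quad\mathbf u_a\cdot\mathbf u_{a'}=0&(\forall u,\ a\ne a')\\
\quad\sum_a\mathbf u_a=\mathbf z&(\forall u)\\
\quad\mathbf u_a\cdot\mathbf v_b\ge0&(\forall u,v,a,b)
\end{array}$$

For each edge, $\mu_e(a,b)=\mathbf u_a\cdot\mathbf v_b$ is a probability distribution with marginals $p_u(a)=\|\mathbf u_a\|^2$ and $p_v(b)=\|\mathbf v_b\|^2$. Define the *defect* of a pair in its support by

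$$D=\begin{cases}1-\min\{\mu_e(a\mid b),\ \mu_e(b\mid a)\}&\text{if }b=f_e(a),\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 8** *Suppose that the game is Eulerian and the SDP solution has value at least $1-\gamma$. Then $\mathbf E\sqrt D\le30\sqrt\eta$ for a random edge $e$ and $(a,b)\sim\mu_e$.*

PROOF: We may assume $\eta<1/2$. Write $H_e$ for entropy under $\mu_e$. Fano's inequality and the concavity of $h$ give

$$\mathbf E_eH_e(b\mid a)\le h(\gamma)+\gamma\log k=h(\eta).$$

We have $H_e(a\mid b)-H_e(b\mid a)=H(p_u)-H(p_v)$, so (1) gives $\mathbf E_eH_e(a\mid b)\le h(\eta)$ as well.

Every distribution $q$ satisfies

$$\sum_aq(a)\,h(\min\{1-q(a),1/2\})\le2H(q).$$

Indeed, a term with $q(a)\le1/2$ is at most $q(a)\log(1/q(a))$. There is at most one other term, and it is at most $h(q(a))\le H(q)$.

Let $D'=\min\{D,1/2\}$. Applying this inequality to both conditional distributions gives

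$$\mathbf E\,h(D')\le4h(\eta)+\gamma\le5h(\eta).$$

By (2), $\sqrt{D'/\eta}\le1+4h(D')/h(\eta)$. Hence $\mathbf E\sqrt{D'}\le21\sqrt\eta$, and the lemma follows from $D\le2D'$. □

### 3.2. The Rounding Procedure

Let $t=\sqrt{8\ln k}$. Let $\phi_{u,a}$ be $p_u(a)$ times the density of the Gaussian with identity covariance and mean $t\mathbf u_a/\|\mathbf u_a\|$, and zero if $p_u(a)=0$. Put

$$\phi_u=\sum_a\phi_{u,a},\qquad\nu_{u,a}=(2\phi_{u,a}-\phi_u)_+,\qquad\nu_u=\sum_a\nu_{u,a}.$$

At each point at most one $\nu_{u,a}$ is positive, and we take that $a$ as the proposal. We apply Lemma 6 with $\bar\nu=\sum_u\phi_u$.

**Lemma 9** *Let $W_e=\mathbf E_{\mu_e}\big[\mathbf 1[D<1/2]\,\psi(t\sqrt D)\big]$. The constraint $e$ is satisfied with probability at least*

$$\max\{1-12(1-W_e),\ W_e/2-1/k\}.$$

PROOF: We first bound the masses. We have

$$\phi_{u,a}-\nu_{u,a}=\min\Big\{\phi_{u,a},\sum_{a'\ne a}\phi_{u,a'}\Big\}\le\sum_{a'\ne a}\sqrt{\phi_{u,a}\phi_{u,a'}} .$$

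The means for $a\ne a'$ are at distance $t\sqrt2$, so the square root has integral $\sqrt{p_u(a)p_u(a')}\,e^{-t^2/4}$. Summing gives $1-Z_u\le ke^{-t^2/4}=1/k$.

Call $(a,b)$ *matched* if $D<1/2$. Matched pairs have $b=f_e(a)$ and form a partial matching. They satisfy $\mu_e(a,b)\ge(1-D)\max\{p_u(a),p_v(b)\}$, so their two means are at distance at most $t\sqrt{2D}$. The minimum of two such Gaussian densities with means at distance $s$ has integral $\psi(s/2)$. Since $\min\{p_u(a),p_v(b)\}\ge\mu_e(a,b)$, the function

$$m=\sum_{(a,b)\text{ matched}}\min\{\phi_{u,a},\phi_{v,b}\}$$

has integral at least $W_e$. Passing from $\phi$ to $\nu$ loses at most $1/k$ at each endpoint, so $Q_e\ge W_e-2/k$. Lemma 6 now gives the second bound.

For the first bound, let $r_u=\phi_u-m$ and $r_v=\phi_v-m$. These are nonnegative and have integrals at most $1-W_e$. We claim that, pointwise,

$$\min\{\nu_u,\nu_v\}\cdot\mathbf 1[a_v=f_e(a_u)]\ \ge\ \nu_u-2r_u-r_v .$$

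Suppose that the right side is positive, and let $a=a_u$. If $a$ were unmatched we would have $\nu_u\le\phi_{u,a}\le r_u$. So $a$ is matched to $b=f_e(a)$. Then $\phi_{v,b}\ge\phi_{u,a}-r_u$ and $\phi_v\le\phi_u+r_v$, and hence

$$2\phi_{v,b}-\phi_v\ge\nu_u-2r_u-r_v>0.$$

This shows that $a_v=b$ and proves the claim.

Integrating gives $Z_u-Q_e\le3(1-W_e)$. The same argument starting from $a_v$ gives $Z_v-Q_e\le3(1-W_e)$. By Lemma 6, the failure probability is at most $6(1-W_e)/Z_u\le12(1-W_e)$. □

### 3.3. Proof of Theorem 1

We output the better of the rounded assignment and a uniformly random assignment. Let $x=30t\sqrt\eta=\Theta(\sqrt{\eta\log k})$.

Since $\psi(y)\ge1-y$ and $t\ge\sqrt2$, Lemma 8 gives $\mathbf E(1-W_e)\le t\,\mathbf E\sqrt D\le x$. By Lemma 9, the expected value is at least $1-12x$.

Convexity and Lemma 8 also give

$$\mathbf E\,W_e\ge\psi(x)-\psi(t/\sqrt2)\ge\psi(x)-1/k.$$

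So the rounded assignment has expected value at least $(\psi(x)-3/k)/2$. The random one has expected value $1/k$. The larger of these two numbers is at least $\psi(x)/5$.

Use the bound $1-12x$ when $x\le1/24$, and $\psi(x)/5$ otherwise. In both cases we obtain $2^{-O(x+x^2)}=2^{-O(\Psi)}$. □

## 4. Hardness for a Fixed Alphabet

We use the unique games conjecture in the following standard form [Kho02, KR08]. An instance is a bipartite graph on $W\cup U$, regular on $W$, with a permutation $\pi$ of $[R]$ on each edge $(w,u)$. A labeling $\lambda$ satisfies the edge if $\lambda(w)=\pi(\lambda(u))$. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

### 4.1. The Reduction

If $h(\gamma)+\gamma\log k>1$, we decrease $\gamma$ until equality holds, which does not change $\eta$. Set

$$K=\lfloor\sqrt k\rfloor,\qquad L=\lceil7/\gamma\rceil,\qquad p=1/\lceil10^6/\eta\rceil,\qquad J=\lfloor2pL\rfloor .$$

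A *tape* is a string in $\{0,1,2\}^L$ with at most $J$ nonzero symbols. It is *full* if it has exactly $J$. We write $jz$ for the tape that starts with $j$ and whose remaining symbols, followed by a zero, form $z$. The alphabet $S$ consists of the pairs $(s,z)$ of a *color* $s\in[K]$ and a tape $z$. Permutations of $[K]$ act on $S$ through the color.

**Claim 10** *We have $|S|\le k$. If $J\ge1$, then $K^{-1/2}=O(p)$.*

PROOF: If $\gamma<1/k$, then $h(\eta)\le2h(\gamma)$, so $\eta\le64\gamma$ by (2). In this case $J=0$ and $|S|=K$.

Otherwise $h(\eta)\le3\gamma\log k$. By (2), $h(2p)\le h(\eta)/100$. Since $L\le8/\gamma$, we get $2Lh(2p)\le\frac12\log k$. The number of tapes is at most $2^{Lh(2p)+2pL}\le2^{2Lh(2p)}\le\sqrt k$.

If $J\ge1$, then $2pL\ge1$, so $\log(1/2p)\le Lh(2p)\le\frac14\log k$. □

For a triple $\sigma=(\sigma_0,\sigma_1,\sigma_2)$ of permutations of $[K]$, define

$$f_\sigma(s,jz)=(\sigma_j(s),z).$$

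This map is at most 3-to-1.

We next define distributions $\mathcal D_0,\dots,\mathcal D_L$ on $S$. The color is always uniform and independent of the tape. In $\mathcal D_0$ the tape is all zero. In $\mathcal D_i$ it is $jz$, where $z$ is a tape from $\mathcal D_{i-1}$. If $z$ is full then $j=0$. Otherwise $j=0,1,2$ with probabilities $1-p,\ p/2,\ p/2$.

The variables of the new game are the triples $(u,i,x)$ with $u\in U$, $0\le i\le L$, and $x$ in the support of $\mathcal D_i^R$. Write $x^\pi=(x_{\pi(1)},\dots,x_{\pi(R)})$. A constraint is generated as follows.

1. Pick $w\in W$, two independent edges $(w,u,\pi)$ and $(w,u',\pi')$, and $i\in\{0,\dots,L\}$, all uniformly. Pick $x\sim\mathcal D_i^R$.
2. If $i\ge1$:
   - Pick a uniform $\sigma$ and apply $f_\sigma$ to each coordinate of $x$.
   - In each coordinate whose new tape is full, resample the color with probability $p$. Call the result $y$.
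   - Obtain $\tilde y$ by resampling each coordinate of $y$ from $\mathcal D_{i-1}$ with probability $1/L$.
   - Output $(u',i-1,\tilde y^{\pi'})=f_\sigma\big((u,i,x^\pi)\big)$.
3. If $i=0$, pick $y\sim\mathcal D_L^R$ and a uniform permutation $f$ of $S$. Output $(u',L,y)=f\big((u,0,x)\big)$.

In Step 2, both $y$ and $\tilde y$ have distribution $\mathcal D_{i-1}^R$. So the head and the tail of a random constraint have the same distribution. All probabilities have a common denominator of polynomial size. Repeating constraints therefore gives an unweighted Eulerian game.

**Claim 11** *If $\zeta\le1/(2L)$ and the unique game has value at least $1-\zeta$, then the new game has value at least $1-\gamma$.*

PROOF: Take an optimal $\lambda$ and assign $x_{\lambda(u)}$ to $(u,i,x)$. A constraint can fail only if one of four events occurs:

- $i=0$;
- one of the two edges is violated;
- coordinate $\lambda(w)$ is resampled in $\tilde y$;
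- the color in coordinate $\lambda(w)$ is resampled in $y$.

Each of the first three has probability at most $1/L$. The last has probability at most $p\cdot\mathbf{Pr}[\mathrm{Bin}(L,p)\ge J]$, and this is at most $4/L$. The bound is immediate if $pL\le4$. Otherwise $J\ge1.5pL$, and it follows from Chebyshev's inequality. The total is at most $7/L\le\gamma$. □

### 4.2. Analysis When Influences Are Small

We use the standard notions of influence, Efron–Stein decomposition $g=\sum_Ig^{=I}$, noise operator $T_\rho$, and noise stability $\mathbb S_\rho(g)=\sum_I\rho^{|I|}\|g^{=I}\|_2^2$ [OD14]. We need three published results.

- **Hypercontractivity** [OD14, Chapter 10]. For each finite probability space and each $\rho<1$, there is a $q>2$ such that $\|T_\rho g\|_q\le\|g\|_2$ on every power of the space.
- **Majority is stablest** [MOO10, Theorem 4.4]. For all $K$, $\rho\in[0,1)$ and $\xi>0$ there is a $\theta_0>0$ such that every $g:[K]^R\to[0,1]$ with influences at most $\theta_0$ has $\mathbb S_\rho(g)\le\Gamma_\rho(\mathbf Eg)+\xi$. Here $\Gamma_\rho(\mu)$ is the probability that two $\rho$-correlated standard Gaussians both exceed the threshold $t_\mu$ that each exceeds with probability $\mu$.
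- **Expansion** [Fri08, Theorem 1.1]. Let $P_1,P_2$ be independent uniform $K\times K$ permutation matrices. With probability $1-O(1/K)$, the matrix $\frac14(P_1+P_1^T+P_2+P_2^T)$ has norm at most $0.9$ on vectors of mean zero.

Set $\rho=1-p/20$ and

$$\kappa=\psi\big(t_{1/K}\sqrt{p/40}\big)=2^{-\Theta(\Psi)}.$$

For $\mu\le1/2$, differentiation gives $\Gamma_\rho'(\mu)=\psi\big(t_\mu\sqrt{(1-\rho)/(1+\rho)}\big)$. Therefore

$$\Gamma_\rho(\mu)\le\kappa\mu\qquad(\mu\le1/K). \tag{3}$$

Fix an assignment $A$, a vertex $w$ and a layer $i\ge1$. Conditioned on $w$ and $i$, let $\alpha_j$ be the probability that the constraint is satisfied and the tape assigned to its tail starts with $j$. For $b\in S$, define functions on $\mathcal D_{i-1}^R$ by

$$F^u_b(y)=\mathbf{Pr}_g[A(u,i-1,gy)=gb],\qquad F_b(y)=\mathbf E_{(w,u,\pi)}F_b^u(y^\pi),$$

where $g$ is a uniform permutation of $[K]$ acting on all coordinates. Write $T'=T_{\sqrt{1-1/L}}$. If $F$ takes values in $[0,1]$, then $T'F$ has total influence at most $\max_rr(1-1/L)^r\le L$.

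**Lemma 12** *For every $\xi>0$ there is a $\theta=\theta(k,\gamma,\xi)>0$ with the following property. If all influences of all the functions $T'F_b$ are at most $\theta$, then*

$$\alpha_j^2\le\kappa+\xi+O(1/K)\qquad(j=0,1,2).$$

*The term $O(1/K)$ is absent when $J=0$.*

PROOF: Given $x$ and the tail, complete the constraint twice independently. This gives $\sigma,y$ and a head value $b$, and also $\sigma',y'$ and $b'$. Let $\tau_j=\sigma_j'\sigma_j^{-1}$. If the tail's tape starts with $j$ and both constraints hold, then $b'=\tau_jb$. By Cauchy–Schwarz, $\alpha_j^2\le\mathbf{Pr}[b'=\tau_jb]$.

Composing $\sigma$ and $\sigma'$ with two independent uniform permutations does not change their distribution. So, with $G_b=T_{1-1/L}F_b$,

$$\alpha_j^2\le\mathbf E\sum_bG_b(y)\,G_{\tau_jb}(y'). \tag{4}$$

The $G_b$ sum to 1, so the sum in (4) is always at most 1.

Condition on $\sigma$, $\sigma'$, and the sequence $z$ of tapes that $y$ and $y'$ share. The pairs of colors in different coordinates are then independent, and each color is uniform.

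In a coordinate with a full tape, the transition matrix between the two colors has norm $(1-p)^2\le\rho$ on vectors of mean zero. In any other coordinate it is $(1-p)\tau_0+\frac p2(\tau_1+\tau_2)$. Apply the expansion theorem to $\tau_0^{-1}\tau_1$ and $\tau_0^{-1}\tau_2$. Except with probability $O(1/K)$, the squared norm on vectors of mean zero is at most

$$(1-p)^2+1.8\,p(1-p)+p^2\le1-p/10\le\rho^2 .$$

If $J=0$, every tape is full and there is no exceptional event.

Let $G_{b,z}$ be $G_b$ as a function of the colors. Outside the exceptional event, the conditional expectation in (4) is at most

$$\sum_b\sum_I\rho^{|I|}\,\|G_{b,z}^{=I}\|_2\,\|G_{\tau_jb,z}^{=I}\|_2\le\sum_b\mathbb S_\rho(G_{b,z}).$$

We have $G_{gb}(gy)=G_b(y)$ for every $g$. So the means of the $G_{b,z}$, which sum to 1, are each at most $1/K$. Let $\theta_0$ be given by the majority is stablest theorem with error $\xi/2k$. If all the $G_{b,z}$ have influences at most $\theta_0$, then (3) bounds the last sum by $\kappa+\xi/2$.

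It remains to show that this holds for all but a $\xi/2$ fraction of the $z$. Let $\partial_r$ subtract from a function its average over the $r$-th color. This operator commutes with $T'$, and $G_b=T'T'F_b$. By Jensen's inequality and hypercontractivity, there is a $q=q(k,\gamma)>2$ with

$$\mathbf E_z\sum_{b,r}\mathrm{Inf}_r(G_{b,z})^{q/2}\le\sum_{b,r}\|T'\partial_rT'F_b\|_q^q\le\sum_{b,r}\mathrm{Inf}_r(T'F_b)^{q/2}\le kL\,\theta^{q/2-1}.$$

For small $\theta$, Markov's inequality completes the proof. □

When $\Psi$ is small we cannot afford to add three bounds of this kind. The next lemma shows that a nonzero symbol rarely helps.

**Lemma 13** *For every assignment, $\alpha_1,\alpha_2\le p/2+\sqrt{3/K}$.*

PROOF: By symmetry it is enough to bound $\alpha_1$. We couple $M=2/p$ constraints that have the same head.

Draw $R$ tapes from $\mathcal D_{i-1}$. Put each coordinate whose tape is not full into a uniform class in $\mathbb Z_M$. Draw uniform colors $s_1,\dots,s_R$, and a uniform permutation $g_\ell$ for each class $\ell$. Let $y$ have these tapes, with color $g_\ell(s_r)$ in a coordinate $r$ of class $\ell$, and color $s_r$ if the tape is full. Generate the head from $y$ as in the reduction.

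For each $\ell$, let $\sigma^\ell=(\sigma_0,g_\ell,\sigma_2)$ with fresh $\sigma_0,\sigma_2$. Build $x^\ell$ from $y$ as follows.

- Prepend the symbol $j=1$ in class $\ell$, the symbol $j=2$ in class $\ell+1$, and $j=0$ elsewhere.
- Apply $(\sigma_j^\ell)^{-1}$ to each color.
- Where the tape of $y$ is full, resample the color with probability $p$.

Then $(x^\ell,\sigma^\ell,y)$ is distributed as in the reduction. Generate a tail from $x^\ell$, and let $a_\ell$ be the color that $A$ assigns to it. In class $\ell$ the colors of $x^\ell$ are the $s_r$, so $a_\ell$ does not depend on $g_\ell$.

Let $X$ count the $\ell$ for which $g_\ell(a_\ell)$ is the color assigned to the head. Then $\mathbf EX\ge M\alpha_1$. If two given indices are both counted, then, after fixing all other randomness, an event of the form

$$g(a(g'))=g'(a'(g))$$

occurs. Here $g,g'$ are independent uniform permutations and $a,a'$ are fixed functions. Expanding shows that its probability is $1/K+\sum_{s,s',b\in[K]}Y_{s,s',b}\,Y'_{s,s',b}$, where

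$$Y_{s,s',b}=\mathbf E_g\,\mathbf 1[a'(g)=s']\big(\mathbf 1[g(s)=b]-\tfrac1K\big),$$

$$Y'_{s,s',b}=\mathbf E_{g'}\,\mathbf 1[a(g')=s]\big(\mathbf 1[g'(s')=b]-\tfrac1K\big).$$

The indicators $\mathbf 1[g(s)=b]$ have covariance matrix $\frac1{K-1}\Pi\otimes\Pi$, where $\Pi$ projects onto vectors of mean zero. Hence

$$\sum_{s,b}Y_{s,s',b}^2\le\frac{\mathbf{Pr}[a'(g)=s']}{K-1}.$$

So $Y$, and likewise $Y'$, has squared norm at most $1/(K-1)$. The event therefore has probability at most $3/K$.

It follows that $(\mathbf EX)^2\le\mathbf EX^2\le\mathbf EX+3M^2/K$, and so $\mathbf EX\le1+M\sqrt{3/K}$. □

### 4.3. The General Case: Proof of Theorem 2

Suppose that the unique game has value at most $\zeta$. Fix $A$ and $i\ge1$. Call $w$ *influential* if some $T'F_b$ has a coordinate $r$ of influence more than $\theta$. Label such a $w$ by $r$.

By convexity, for at least a $\theta/2$ fraction of the edges $(w,u,\pi)$, the coordinate $\pi^{-1}(r)$ has influence at least $\theta/2$ on $T'F^u_b$. Each $u$ has at most $2kL/\theta$ coordinates with this much influence for some $b$. Label $u$ by a random one of them. This labeling shows that at most a $4kL\zeta/\theta^2$ fraction of the $w$ are influential.

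For any other $w$, we claim that $\alpha_0+\alpha_1+\alpha_2\le2^{-\Omega(\Psi)}$ if $\xi$ is small enough in terms of $k$ and $\gamma$. Let $\Psi_0$ be a large absolute constant. We consider three cases.

1. If $J=0$, then $\alpha_1=\alpha_2=0$ and $\alpha_0\le\sqrt{\kappa+\xi}$.
2. If $J\ge1$ and $\Psi\ge\Psi_0$, Lemma 12 bounds the sum by $3\sqrt{\kappa+O(1/K)}$. This is $2^{-\Omega(\Psi)}$, because $\Psi=O(\log K)$.
3. If $J\ge1$ and $\Psi<\Psi_0$, Lemmas 12 and 13 and Claim 10 bound the sum by
$$\sqrt\kappa+p+O(K^{-1/2})\le1-\Omega(\sqrt{p\log k})+O(p).$$
For $k\ge k_0$ this is $1-\Omega(\Psi)$.

Exactly a $1/|S|\le1/K$ fraction of the constraints with $i=0$ is satisfied. Choosing first $\xi$, then $\theta$, then $\zeta$ small enough, we conclude that the value is at most $2^{-c\Psi}$. With Claim 11, this proves the theorem. □

## 5. Arbitrary Alphabets

### 5.1. Proof of Theorem 3

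We use a linear program with nonnegative variables. The variable $w_{r,a}$ indicates that a root $r\in V$ has value $a$. The variable $x_{r,a}(v,b)$ indicates that, in addition, $v$ has value $b$.

$$\begin{array}{ll}
\min\ \frac1{|E|}\sum_e\ell_e\\
\text{Subject to}\\
\quad\sum_aw_{r,a}=1&(\forall r)\\
\quad\sum_bx_{r,a}(v,b)=x_{r,a}(r,a)=w_{r,a}&(\forall r,a,v)\\
\quad\sum_{a,b}\big(x_{r,a}(u,b)-x_{r,a}(v,f_e(b))\big)_+\le\ell_e&(\forall r,\ e=(u,v))
\end{array}$$

An optimal assignment gives a solution of cost at most $\gamma$. Take an optimal solution, and let $\mathrm{dist}$ be directed distance with edge lengths $\ell_e$.

On $\mathcal X=V\times S$, let the proposal $a_v(r,a)$ be a $b$ that maximizes $x_{r,a}(v,b)$. Define

$$m_v(r,a)=\big(2\max_bx_{r,a}(v,b)-w_{r,a}\big)_+,\qquad\nu_v(r,a)=n^{-4\,\mathrm{dist}(r,v)}\,m_v(r,a).$$

Fix $e=(u,v)$ and $(r,a)$, and let $\Delta=\sum_b(x_{r,a}(u,b)-x_{r,a}(v,f_e(b)))_+$. If $m_u>2\Delta$, then $f_e(a_u)$ holds a strict majority of the mass at $v$, and $m_v\ge m_u-2\Delta$. So in all cases

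$$\min\{m_u,m_v\}\cdot\mathbf 1[a_v=f_e(a_u)]\ge m_u-2\Delta. \tag{5}$$

Let $M_v(r)=\sum_am_v(r,a)$. Then $M_v(r)\le1$ and $M_r(r)=1$, so $1\le Z_v\le n$. Summing (5) over $a$ and along a shortest path gives $M_v(r)\ge1-2\,\mathrm{dist}(r,v)$. Separating the roots at distance at most $1/4$ from the others, we get

$$\sum_rn^{-4\,\mathrm{dist}(r,u)}\le2Z_u+1\le3Z_u .$$

Since $\mathrm{dist}(r,v)\le\mathrm{dist}(r,u)+\ell_e$, inequality (5) now gives

$$Q_e\ge n^{-4\ell_e}\sum_rn^{-4\,\mathrm{dist}(r,u)}\big(M_u(r)-2\ell_e\big)\ge n^{-4\ell_e}(1-6\ell_e)Z_u .$$

If $\ell_e\le1/12$, this is at least $e^{-\delta_e}Z_u$ with $\delta_e=(4\ln n+12)\ell_e$. At most a $12\gamma\le1/2$ fraction of the edges have $\ell_e>1/12$. By Lemma 7, the expected value is at least

$$(1-12\gamma)\,e^{-48\gamma}\,n^{-40\gamma}=n^{-O(\gamma)}.\qquad\square$$

### 5.2. Proof of Theorem 4

We start from the theorem of Moshkovitz and Raz [MR10]. For any $\delta=\delta(N)$, it reduces 3SAT instances of size $N$ to bipartite projection games with $m=N^{1+o(1)}\delta^{-O(1)}$ edges and an alphabet $\Sigma$ with $\log|\Sigma|\le\delta^{-O(1)}$. Satisfiable formulas give value 1, and unsatisfiable ones give value at most $\delta$. The running time is polynomial in $m$ and $|\Sigma|$. We will have $\delta\le1/8$.

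We first bound the degrees by a standard sampling step. Replace each vertex by as many copies as its degree. Sample $Bm$ edges, each time choosing a random original edge and random copies of its endpoints.

In the unsatisfiable case, a fixed assignment satisfies each sampled edge with probability at most $\delta$. For a suitable $B=O(\log|\Sigma|/\delta)$, a Chernoff bound and a union bound over the $|\Sigma|^{2m}$ assignments give value at most $2\delta$ with probability at least $0.9$.

Now delete the edges that have an endpoint of degree above $\Delta=40(B+1)$. Each edge is deleted with probability at most $1/20$, so at least half survive with probability at least $0.9$. The resulting game $G$ is satisfiable in one case and has value at most $4\delta$ in the other.

Let $L=\lceil1/\gamma\rceil$ and $T=\lceil1/\delta\rceil$. The new variables are the pairs $(u,i)$, where $u$ is a vertex of $G$ and $1\le i\le L$. A value of $(u,i)$ is an assignment to the ball of radius $i$ around $u$ that satisfies all edges inside the ball. If some ball has no such assignment, we reject the formula.

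For each edge of $G$ and each of its two orientations $(u,v)$, we include:

- for each $i\ge2$, $T$ copies of the constraint that $(v,i-1)$ is the restriction of $(u,i)$;
- $T$ constraints from $(u,1)$ to $(v,L)$, whose maps are distinct constants.

We encode all values in one alphabet of size at least $T$. The restriction maps read an unused symbol as a fixed legal value. The game is Eulerian, and

$$\log k\le\Delta^{L+1}\log|\Sigma|+\log T\le\delta^{-CL}.$$

If $G$ is satisfiable, all restriction constraints can be satisfied, and the value is at least $1-1/L\ge1-\gamma$.

Otherwise, take any assignment, and let $A_i(u)$ be the symbol that the value of $(u,i)$ gives to $u$. A satisfied restriction constraint means that $A_i(u)$ and $A_{i-1}(v)$ satisfy an edge of $G$. For each layer and each direction across the bipartition, these symbols form a single assignment to $G$. So at most a $4\delta$ fraction of the restriction constraints hold. At most a $1/T$ fraction of the constant constraints hold. The value is therefore at most $4\delta$.

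For Part 2, take $\delta$ and $L$ constant. Then $k$ is constant and $n=N^{1+o(1)}$.

For Part 1, put $n=N^3$, $\gamma=\gamma(n)$ and $\delta=N^{-1/(2CL)}$. For large $C$ there are fewer than $n$ variables, and we pad with isolated ones. With $c=1/(48C)$ we have $\delta\le n^{-4c\gamma}$ and $n^{-c\gamma}\le1/2$. Hence $\delta\le1/16$ and $4\delta\le n^{-c\gamma}$. Finally $k\le2^{\sqrt N}$, so an algorithm as in the statement would solve 3SAT in time $2^{O(\sqrt N)}$. □

## 6. $d$-to-$d'$ Games

We prove Theorem 5 by combining Lemma 7 with Trevisan's list propagation [Tre05, Lemma 9].

PROOF: [Of Theorem 5] Give every edge length 1, and let $\beta=\sqrt{\ln n\ln d}$. Each variable chooses a root by Lemma 6, with $\mathcal X=V$, weights $\nu_v(r)=e^{-\beta\,\mathrm{dist}(r,v)}$, proposals $a_v(r)=r$, and equality constraints. Then $1\le Z_v\le n$ and $Q_e\ge e^{-\beta}Z_u$. By Lemma 7, in expectation at least an $e^{-4\beta}$ fraction of the edges have endpoints with the same root.

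Let $t=\lceil4+\ln(4n)/\beta\rceil$. A variable chooses a root at distance more than $t$ with probability at most $ne^{-\beta t}\le e^{-4\beta}/4$. The *cluster* of $r$ consists of the variables within distance $t$ that choose $r$. In expectation, at least an $e^{-4\beta}/2$ fraction of the edges lie inside clusters.

For each root and each guess of its value, propagate lists of compatible values along shortest directed paths. The paths may leave the cluster. Every variable of the cluster gets a list of size at most $d^t$. For the correct guess, the lists contain the values of a satisfying assignment, so independent uniform choices from them satisfy each edge of the cluster with probability at least $d^{-2t}$.

In each cluster we use the guess with the largest expected number of satisfied edges. The expected fraction satisfied overall is at least

$$\tfrac12e^{-4\beta}d^{-2t}=2^{-O(\sqrt{\log n\log d})}.\qquad\square$$
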